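# Timing and Tailoring Model Updates under Arbitrary Drift: A One-Way Switching Bandit Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The operator of a machine learning system must decide when to update its model and how much to spend on each update, while observing only the model in service. Existing regret guarantees cover timing alone, compare against a fixed period, and require degradation to be stationary or to change only at forced resets. We remove these restrictions and determine the minimax regret up to logarithmic factors. The degradation cost may change arbitrarily in every slot, provided that a fresher model trained with more resources is no worse in expectation. With $d$ adjustable resources, the minimax regret over $T$ slots against a family of $N$ update schedules, $T\le N\le 2^T$, is $\tilde\Theta(T^{\alpha_d}(\log N)^{1-\alpha_d})$, where
$$\alpha_0=\tfrac23,\qquad \alpha_1=\tfrac57,\qquad \alpha_d=\tfrac{d+1}{d+2}\quad(d\ge2).$$
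No bound on the model age is needed. The key observation is that switching to a schedule with a worse current model is free. We use such switches to explore, so that regret depends on the width of the dominance order instead of the number of model states. Treating every switch as costly provably gives a worse exponent for $d\le2$.

## I. Introduction

Deployed learning models lose accuracy as their data drift, and updating them is expensive. An operator therefore faces two questions. The first is *timing*: in which slots should the model be updated? The second is *tailoring*: how much computation, data or labeling should each update receive? Both must be answered without seeing how any other model would have performed.

Lin, Wang, Su and Chen [1] pose this problem and formulate its timing part as a bandit with consecutive feedback. They obtain regret $\tilde O(\sqrt{KT})$ against the best update period, where $K$ is the largest permitted age. Their analysis assumes that degradation is independent and identically distributed given the age. They point out that real traces may violate this assumption, and they leave the fundamental limits of the problem open.

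Without stationarity the problem changes in three ways. A rise in cost may be caused by the age of the model or by the date. The best period is no longer an adequate baseline, since a schedule aligned with the drift can do much better. Finally, keeping a model for $k$ slots no longer reveals what shorter periods would have cost, because they would have trained other models.

In this paper, we solve the joint problem assuming only that degradation is bounded and monotone. Our **contributions** are as follows.

▷ In Sec. III, we formulate timing and tailoring under arbitrary drift and state its minimax regret against general families of schedules (Theorem 1).

▷ In Secs. IV-A and IV-B, we cast the problem as a bandit with one-way switching. We give an algorithm whose regret is governed by the width of the dominance order, even though the ranking of the schedules may change in every slot (Theorem 4).

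▷ In Sec. IV-C, we give matching lower bounds (Theorem 5). They already hold for piecewise periodic schedules and noiseless feedback.

**TABLE I:** Guarantees for learning model updates. In the last four rows, $N$ is polynomial in $T$.

| Approach | Degradation | Decisions | Baseline | Regret |
|---|---|---|---|---|
| [1] | i.i.d. given age | Timing | Best period $\le K$ | $\tilde O(\sqrt{KT})$ |
| [2] | Fixed between resets forced every $K$ slots | Timing | Best threshold | $\tilde O(K\sqrt T)$ |
| Batched EXP4 (Sec. IV-A) | Arbitrary monotone | Timing, $d$ resources | Any $N$ schedules | $\tilde O(T^{(d+3)/(d+4)})$ |
| **This work** | Arbitrary monotone | Timing | Any $N$ schedules | $\tilde\Theta(T^{2/3})$ |
| **This work** | Arbitrary monotone | Timing, one resource | Any $N$ schedules | $\tilde\Theta(T^{5/7})$ |
| **This work** | Arbitrary monotone | Timing, $d\ge2$ resources | Any $N$ schedules | $\tilde\Theta(T^{(d+1)/(d+2)})$ |

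## II. Related Work

Cost-aware retraining rules can be tuned on historical data [4]. Update periods have also been learned online in stationary environments, for learning models [1], security keys [5] and machine replacement [6]. We do not improve the stationary rates.

The closest adversarial results are those of Tripathi and Modiano [2] on age of information and of Kolobov, Bubeck and Zimmert [3] on cache synchronization. In both, the cost function is fixed within an epoch, ages are reset between epochs, and the baseline is a fixed threshold or rate. The exponent $2/3$ also appears in [3], where costs are observed only through budgeted downloads.

Our problem is related to bandits with switching costs. Mini-batching [8] gives regret of order $T^{2/3}$. Dekel, Ding, Koren and Peres [10] showed that this exponent is optimal, and Gan [11] determined the exact logarithmic factor. The same exponent is achievable in adversarial deterministic Markov decision processes [9]. These bounds grow polynomially with the number of arms or states. Here that number grows with $T$, so it affects the exponent.

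We borrow several ideas. Our outer loop uses exponential weights as in EXP4 [7]. Frequent short moves and rare long ones were used by Koren, Livni and Mansour [12] for a fixed movement metric. Spreading one observation over many actions, with a bias in the safe direction, is in the spirit of kernel estimators [13]. Zuo [14] uses a marginal-preserving sampler for experts whose order changes over time, in a stateless problem with two observations per round. Our lower bound combines the multiscale random walk of [10] with an equal-value construction like that for posted prices [15]. The new ingredients are exploration by free one-way switches, its variance bound under a changing order, and the rounding of resources according to model lifetime.

## III. Model and Problem Formulation

Table II collects the main symbols. We write $\log$ for the base-two logarithm.

**TABLE II:** Key notations.

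| Notation | Definition |
|---|---|
| $T$, $d$ | Numbers of slots and of adjustable resources |
| $z_t=(a_t,e_t)$ | Age and training effort of the model used in slot $t$ |
| $\tilde g_t(a,e)\le M$ | Expected degradation cost in slot $t$ |
| $c(a,e)\le C$ | Cost of updating a model of age $a$ with effort $e$ |
| $\Pi$, $N$ | Family of schedules and its size |
| $m=2^h$, $w$ | Block length and width |

### A. System Model

**Freshness and Effort.** The model used in slot $t$ has an age $a_t\ge1$ and an effort $e_t\in[0,1]^d$, which records the resources spent on training it. The initial state is $z_1=(1,\mathbf 1)$. At the start of each slot $t\ge2$, the operator either keeps the model or updates it with an effort $e$ of its choice:
$$z_t=\begin{cases}(a_{t-1}+1,\ e_{t-1}),&\text{keep},\\ (1,\ e),&\text{update with effort }e.\end{cases}$$
The case $d=0$ is pure timing.

**Model Degradation Cost.** The functions $\tilde g_1,\dots,\tilde g_T$ take values in $[0,M]$. They are fixed in advance and unknown. We assume only that
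$$\tilde g_t(a,e)\text{ is non-decreasing in }a\text{ and non-increasing in each coordinate of }e.\tag{1}$$
Functions in different slots need not be related, so the cost of a given model may rise or fall over time. In slot $t$, the operator incurs and observes one number $g_t\in[0,M]$. Its conditional mean is $\tilde g_t(z_t)$, given all earlier observations and all random choices made so far.

**Model Updating Cost.** An update with effort $e$ in slot $t$ costs $c(a_{t-1},e)\in[0,C]$. The function $c$ is known, is non-decreasing in $a$, and satisfies
$$|c(a,e)-c(a,e')|\le C\|e-e'\|_\infty .$$
Taking $d=0$ and $\tilde g_t$ independent of $t$ covers the cost model of [1].

### B. Problem Formulation

A *schedule* $\pi$ is a sequence of decisions for slots $2,\dots,T$. Let $z_t^\pi$ be its state and $c_t^\pi$ its update cost in slot $t$, with $c_t^\pi=0$ if it does not update. Its total cost is
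$$J(\pi)=\sum_{t=1}^T\big(\tilde g_t(z_t^\pi)+c_t^\pi\big).$$
The operator is given a family $\Pi$ of schedules and wants to match the best of them. Its own decisions need not form a member of $\Pi$.

### C. Performance Metric and Main Result

If an online algorithm has expected total cost $ALG(T)$, its regret is
$$R(T)=ALG(T)-\inf_{\pi\in\Pi}J(\pi).$$
Let $R_d^*(T,N)$ be the smallest regret that can be guaranteed for every admissible update cost, every family of at most $N$ schedules, and every degradation process above. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$ and constants depending on $d,M,C$.

**Theorem 1.** *Fix $d\ge0$ and $M,C>0$, and let*
$$\alpha_d=\max\Big\{\frac{d+4}{d+6},\ \frac{d+1}{d+2}\Big\}.$$
*For all $T,N\ge2$,*
$$R_d^*(T,N)\le4(C+M)(2+\log T)\,T^{\alpha_d}(\log N)^{1-\alpha_d}.$$
*For all sufficiently large $T$ and all $T\le N\le2^T$,*
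$$R_d^*(T,N)=\tilde\Theta\big(T^{\alpha_d}(\log N)^{1-\alpha_d}\big).$$

Appendix E derives the theorem from the results of Sec. IV. For comparison, Lipschitz bandits in dimension $d$ have exponent $(d+1)/(d+2)$ [16]. Thus timing alone has the same exponent, $2/3$, as tuning one continuous parameter. Doing both raises it to $5/7$. With two or more resources, timing adds nothing to the exponent.

**Remark 1.** *Role of monotonicity.* Without (1), regret is linear even for the two schedules "never update" and "update only in slot 2". From slot 3 on, let one of their two models, chosen at random, cost zero, and let all other models cost $M$. The operator loses the good model forever with probability $1/2$.

**Remark 2.** *Drift detectors.* Schedules may be generated by detectors that watch the input data. For $d=0$, our algorithm needs each recommendation only in the slot when it is due. For $d\ge1$, it needs one block of notice. Rules triggered by the losses of their own undeployed models are not covered, since the operator cannot compute their recommendations.

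## IV. Algorithm and Regret Analysis

### A. A Bandit Problem with One-Way Switching

We say that $z=(a,e)$ *dominates* $z'=(a',e')$, written $z\succeq z'$, if $a\le a'$ and $e\ge e'$ coordinatewise. The model has three properties.

- **(P1)** If $z\succeq z'$, then $\tilde g_t(z)\le\tilde g_t(z')$.
- **(P2)** If $z\succeq z'$, applying the same decision to both preserves dominance and costs no more from $z$.
- **(P3)** A *full update*, with effort $\mathbf 1$, costs at most $C$. It restores the initial state, which dominates every state.

Consequently, an operator whose model dominates that of a schedule can start copying the schedule for free. Other switches can be made through a full update.

A set of schedules is a *chain* in slot $t$ if their states in that slot are totally ordered, with ties allowed. A family has *width at most $w$* if, in every slot, it can be partitioned into at most $w$ chains. The partition and the orders may differ from slot to slot.

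For $d=0$ the width is one. For $d\ge1$ we reduce it by rounding efforts upward. A long-lived model can be rounded coarsely, because the extra expense is spread over its lifetime.

**Lemma 2.** *Let $m=2^h$ and $\omega=\max\{d/2,\ d-1\}$. Every schedule $\pi$ can be rounded to a schedule $\pi'$ with the same update times and $J(\pi')\le J(\pi)+CT/m$, such that any family of rounded schedules has width at most $(h+1)m^\omega$. The rounding looks at most $m$ slots ahead and does not depend on the degradation costs.*

The proof is in Appendix A.

**Challenges.** The standard approach makes a full update every $m$ slots and follows one sampled schedule until the next such update [7], [8]. With efforts on a grid of mesh $1/m$, there can be $m^{d+1}$ states in a slot. The usual calculation then gives regret of order $T/m+\sqrt{m^{d+2}T\log N}$, whose best exponent is $(d+3)/(d+4)$. For $d\le2$, no algorithm that treats the schedules as arms with switching costs can close the gap to Theorem 1.

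**Proposition 3.** *Suppose that in each slot the learner must follow one schedule of $\Pi$, incurring and observing that schedule's costs, and pays a fee $C$ whenever it changes schedules. For some update cost and some family of at most $T$ periodic schedules, every such learner has worst-case regret $\tilde\Omega(T^{(d+5)/(d+7)})$.*

The proof is in Appendix D.

### B. The Proposed Algorithm

Algorithm 1 fixes a distribution $p$ over schedules for each block and moves a *pointer* among them. In each slot it lays out the pointer's chain on a circle, from best to worst, and opens a window that starts at the pointer. Unless the window wraps around, the deployed model dominates every schedule in it. The observed cost is therefore an optimistic sample for all of them. The pointer then moves to a random point of the window.

The window lengths follow the markings of a ruler. Let $\nu(u)$ be the exponent of the largest power of two dividing $u$, and set
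$$r_0=1,\qquad r_u=2^{\nu(u)}/m\quad(1\le u<m).\tag{2}$$

> **Algorithm 1: One-Way Exploration**
>
> **Input:** $N$ schedules with their chain partitions, block length $m=2^h$, learning rate $\eta$.
>
> Initialize $p$ to be uniform. For each block of $m$ slots (the last may be shorter):
>
> 1. Draw $I_0\sim p$ and set $\hat\ell(j)=0$ for every schedule $j$.
> 2. For each position $u=0,1,\dots$ of the block, with $t$ the current slot:
>    - (a) Let $\Gamma_u$ be the chain containing $I_u$ in slot $t$, and let $P_u=\sum_{j\in\Gamma_u}p_j$.
>    - (b) Split $[0,1)$ into consecutive intervals $B_j$ of length $p_j/P_u$, for $j\in\Gamma_u$, with dominating states on the left.
>    - (c) Draw $U_u$ uniformly from $B_{I_u}$, and let $W=[U_u,U_u+r_u)\bmod1$.
>    - (d) Set $q_u(j)=|W\cap B_j|/r_u$ for $j\in\Gamma_u$, and $q_u(j)=0$ otherwise.
>    - (e) If $U_u+r_u\ge1$, make a full update (none is needed at $t=1$). Otherwise copy the decision of schedule $I_u$.
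>    - (f) Observe $g_t$, and add $c_t^j+g_t\,q_u(j)/p_j$ to $\hat\ell(j)$ for every $j$.
>    - (g) Draw $I_{u+1}\sim q_u$.
> 3. Replace $p_j$ by $p_je^{-\eta\hat\ell(j)}$ for every $j$, and normalize.

The choice (2) serves two purposes. The lengths sum to $1+h/2$, so few full updates are needed in a block. Also, between any two positions at distance $n$, some window has length of order $n/m$. This window spreads out the pointer. Later reorderings cannot concentrate it again, because every step preserves $p$.

**Theorem 4.** *Let the family have $N\ge2$ schedules and width at most $w$, and let $m=2^h\le T$. Put $V=(C+M)^2w(h+1)m^2$ and $\eta=\sqrt{2\ln N/(\lceil T/m\rceil V)}$. Then Algorithm 1 satisfies*
$$R(T)\le\frac{C(h+2)T}{m}+2(C+M)\sqrt{w(h+1)\,mT\ln N}.$$

The proof is in Appendix B. With the partitions of Lemma 2 and fixed $d$, the algorithm takes $O(N\log N)$ operations per slot. Its model always dominates that of some schedule, so it respects any age limit $K$ that the whole family respects.

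**Remark 3.** *Other update mechanisms.* The proof of Theorem 4 uses only (P1)–(P3) and the bounds on costs. For example, suppose that fine-tuning builds on the last full retraining, that both have fixed prices, and that degradation is monotone in the two resulting ages. Adding a retraining every $m$ slots to each schedule costs at most $CT/m$ and gives width at most $m$. This yields regret $\tilde O(T^{3/4}(\log N)^{1/4})$. We do not know whether that rate is tight.

### C. Fundamental Limits

A *run* is a sequence of equally spaced updates with a common effort. Let $\Pi_S$ be the family of all schedules consisting of at most $S$ successive runs.

**Theorem 5.** *Fix $d,M,C$. There is an update cost, independent of age and affine in effort, with the following property. For all sufficiently large $T$ and all integers $1\le S\le T/\log T$, some family of at most $T^S$ schedules in $\Pi_S$ forces every algorithm to have worst-case regret*
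$$\Omega\Big(T^{\alpha_d}\big(S/\log^3T\big)^{1-\alpha_d}\Big).$$
*This holds even with noiseless feedback $g_t=\tilde g_t(z_t)$.*

The proof is in Appendix C. To see where $5/7$ comes from, take $d=1$ and a period of order $k$. We make about $k^2$ pairs of phase and effort equally good, and then improve one pair by $\delta\approx k^{-2}$ per slot. A drift common to all models limits each period to about $\delta^2$ units of information on one pair. Finding the good pair takes about $k\cdot k^2/\delta^2=k^7$ slots, so the regret is about $\delta T=T^{5/7}$.

**Corollary 6.** *For $1\le S\le T/\log T$, the minimax regret against $\Pi_S$ is $\tilde\Theta(S^{1-\alpha_d}T^{\alpha_d})$.*

The proof is in Appendix E.

## V. Conclusion

We determined, up to logarithmic factors, the minimax regret of timing and tailoring model updates under arbitrary monotone drift. Stationarity, forced resets and age limits are all unnecessary, and the baseline can be any finite family of schedules. Open questions include the exact exponent in Remark 3 and whether advance notice of the schedules is needed when $d\ge1$.

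## Appendix

### A. Proof of Lemma 2

*Proof.* For $0\le j\le h$, define the grid
$$G_j=\{2^j/m,\ 2\cdot2^j/m,\ \dots,\ 1\}^d .$$
These grids are nested: $\{\mathbf 1\}=G_h\subseteq\dots\subseteq G_0$. Write $j(a)=\min\{h,\lfloor\log a\rfloor\}$.

If a model trained by $\pi$ is used for $\lambda$ slots, round its effort up to the least point of $G_{j(\lambda)}$ that is at least as large in every coordinate. Computing $j(\lambda)$ requires looking at most $m$ slots ahead. By (1), degradation does not increase. The update cost increases by at most $C2^{j(\lambda)}/m\le C\lambda/m$. The lifetimes sum to at most $T$, so $J(\pi')\le J(\pi)+CT/m$.

A model of current age $a$ has lifetime at least $a$, so its rounded effort lies in $G_{j(a)}$. This also holds for the initial model. Group the states by $j=j(a)$. The group $j=h$ is one chain.

A group with $j<h$ has $2^j$ ages and $n=m/2^j$ values for each effort coordinate. Fixing the effort partitions it into $n^d$ chains. For $d\ge1$, fixing the age and all but one effort coordinate partitions it into $2^jn^{d-1}$ chains. Hence the number of chains needed is at most
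$$\begin{cases}1,&d=0,\\ \min\{n,2^j\}\le\sqrt m,&d=1,\\ 2^jn^{d-1}=mn^{d-2}\le m^{d-1},&d\ge2.\end{cases}$$
Each of the $h+1$ groups therefore needs at most $m^\omega$ chains. □

### B. Proof of Theorem 4

*Proof.* In Steps 1–4 we fix a block and condition on the history before it, so that $p$ is fixed. Position $u$ corresponds to slot $t$.

**Step 1: Dominance.** We claim that
$$z_t\succeq z_t^j\quad\text{whenever }q_u(j)>0,\tag{3}$$
and that the update cost paid in slot $t$ is at most $c_t^{I_u}+C\cdot\mathbb 1\{U_u+r_u\ge1\}$.

If $U_u+r_u\ge1$, both claims follow from (P3). This case includes $u=0$.

Otherwise $u\ge1$ and $I_u$ was drawn from $q_{u-1}$, so $z_{t-1}\succeq z_{t-1}^{I_u}$ by induction. By (P2), copying $I_u$ costs at most $c_t^{I_u}$ and gives $z_t\succeq z_t^{I_u}$. The window does not wrap, so it meets only $B_{I_u}$ and intervals to its right. This proves (3).

**Step 2: The law of the pointer.** Within a block, the pointer does not use the observations. It is therefore a Markov chain with fixed transition matrices
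$$Q_u(i,j)=\mathbb E[q_u(j)\mid I_u=i].$$

Suppose $I_u\sim p$. Then a chain $\Gamma$ is selected with probability $p(\Gamma)$, and given $\Gamma$ the point $U_u$ is uniform on $[0,1)$. Each point of the circle lies in the window with probability $r_u$. For $j\in\Gamma$ we obtain
$$\mathbb E[q_u(j)]=p(\Gamma)\,|B_j|=p_j.\tag{4}$$
Thus $pQ_u=p$, and by induction $I_u\sim p$ for all $u$. It follows that
$$\Pr[U_u+r_u\ge1]=r_u,\qquad \mathbb E[1/P_u]=\sum_\Gamma\frac{p(\Gamma)}{p(\Gamma)}\le w.\tag{5}$$

**Step 3: First moments.** The vector $q_u$ is determined before $g_t$ is generated. By (3), (P1) and (4),
$$\mathbb E[g_tq_u(j)]=\mathbb E[\tilde g_t(z_t)q_u(j)]\le\tilde g_t(z_t^j)\,p_j .$$
Therefore
$$\mathbb E[\hat\ell(j)]\le\text{the cost of schedule }j\text{ in the block}.\tag{6}$$

Since $q_u$ sums to one, $\langle p,\hat\ell\rangle=\sum_t\big(g_t+\sum_jp_jc_t^j\big)$. For each $0\le b<h$, exactly $m/2^{b+1}$ positions $1\le u<m$ have $\nu(u)=b$. Hence $\sum_ur_u\le1+h/2$. Steps 1 and 2 now give
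$$\mathbb E[\text{the algorithm's cost in the block}]\le\mathbb E\langle p,\hat\ell\rangle+C(1+h/2).\tag{7}$$

**Step 4: Second moment.** By definition,
$$q_u(j)\le\frac{p_j}{r_uP_u}\quad\text{for all }j.$$
Let $\mathcal F_u$ be generated by $I_0,U_0,\dots,I_u,U_u$. The transition matrices are non-negative and preserve $p$. For $v\ge u$ we therefore have, coordinatewise,
$$\mathbb E[q_v\mid\mathcal F_u]=q_uQ_{u+1}\cdots Q_v\le\frac{p}{r_uP_u}.$$
If $s\le u$, then $q_s$ is $\mathcal F_u$-measurable and sums to one. Using (5),
$$\mathbb E\sum_j\frac{q_s(j)q_v(j)}{p_j}\le\mathbb E\frac1{r_uP_u}\le\frac w{r_u}\qquad\text{whenever }s\le u\le v.\tag{8}$$

Each of the at most $m$ terms with $s=v$ is at most $wm$.

For $s<v$, let $b$ be the highest binary digit in which $s$ and $v$ differ. Clearing the digits of $v$ below $b$ gives a position $u\in(s,v]$ with $\nu(u)=b$. By (8), the term is at most $wm/2^b$. There are at most $(m/2^{b+1})4^b$ such pairs, so each $b$ contributes at most $wm^2/2$. Counting both orders of each pair,
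$$\mathbb E\sum_jp_j\Big(\sum_u\frac{q_u(j)}{p_j}\Big)^2\le w(h+1)m^2.$$
Since $0\le\hat\ell(j)\le Cm+M\sum_uq_u(j)/p_j$, Minkowski's inequality yields
$$\mathbb E\sum_jp_j\hat\ell(j)^2\le V.\tag{9}$$

**Step 5: Summing over blocks.** For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence, in every block,
$$\ln\sum_jp_je^{-\eta\hat\ell(j)}\le-\eta\langle p,\hat\ell\rangle+\frac{\eta^2}2\sum_jp_j\hat\ell(j)^2 .$$
For any schedule $i$, the left sides sum over blocks to at least $-\ln N-\eta\sum_{\text{blocks}}\hat\ell(i)$. Take expectations and apply (6), (7) and (9). With $\beta=\lceil T/m\rceil$, we obtain
$$R(T)\le\beta C(1+h/2)+\frac{\ln N}\eta+\frac{\eta\beta V}2=\beta C(1+h/2)+\sqrt{2\beta V\ln N}.$$
The theorem follows from $\beta\le2T/m$. □

### C. Proof of Theorem 5

*Proof.* Let $\kappa=C/(3d+3)$ and $c(a,e)=\kappa(1+\|e\|_1)$. This update cost is admissible. Take integers $k\ge k_0:=\max\{3,\lceil8\kappa/M\rceil\}$ and $n\ge1$, to be chosen in Step 4. Put
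$$\delta=\frac{\kappa}{k(k+dn)}.$$
The *level* of an effort $e$ is the vector $y(e)$ with coordinates $\min\{n,\lfloor(k+dn)e_l\rfloor\}$, for $l=1,\dots,d$. Then
$$\kappa\|e\|_1\ge k\delta\,\|y(e)\|_1,\tag{10}$$
with equality when $e=y/(k+dn)$ for some $y\in\{0,\dots,n\}^d$.

**Step 1: One epoch.** An *epoch* consists of $2k$ consecutive slots, with positions $1,\dots,2k$. Let $\phi$ be the position at which the current model was trained, so that $\phi\le0$ for an inherited model. Define a cost $f_0$ by the following table.

| | $\phi\le0$ | $\phi\ge1$ |
|---|---|---|
| Positions $1,\dots,k$ | $k\delta$ | $0$ |
| Positions $k+1,\dots,2k$ | $2\kappa/k$ | $\delta\big[(k-\phi)_++dn-\lVert y(e)\rVert_1\big]$ |

Both $k\delta$ and the last entry are at most $\kappa/k$. Hence $f_0$ satisfies (1) and takes values in $[0,M/4]$.

An *arm* is a pair $i=(\phi,y)\in\{1,\dots,k-1\}\times\{0,\dots,n\}^d$. There are $A=(k-1)(n+1)^d\ge2$ arms. A model *matches* $i$ if it was trained at position $\phi$ of the current epoch and has level $y$. *Playing* $i$ means updating once in the epoch, at position $\phi$, with effort $y/(k+dn)$.

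Obtain $f_i$ from $f_0$ by subtracting $\delta$, in the second half of the epoch, for models that match $i$. In that half, a matching model has $f_0\ge\delta$. A non-matching model that dominates it has a value of $f_0$ smaller by at least $\delta$. Thus $f_i$ is non-negative and satisfies (1).

Let $F=2\kappa-k\delta$. Under $f_0$, every sequence of decisions costs at least $F$ in an epoch, including update costs:

- With no update, the second half alone costs $2\kappa$.
- With two or more updates, the updates alone cost at least $2\kappa$.
- With one update of effort $e$ at $\phi>k$, the cost is at least
$$k^2\delta+\kappa(1+\|e\|_1)+k\delta\big(dn-\|y(e)\|_1\big)\ge2\kappa .$$
- With one update of effort $e$ at $\phi\le k$, the cost is
$$k\delta(\phi-1)+\kappa(1+\|e\|_1)+k\delta\big(k-\phi+dn-\|y(e)\|_1\big)\ge F .$$

The last two cases use (10) and $k\delta(k+dn)=\kappa$. Playing any arm costs exactly $F$.

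Say that an epoch *tests* $i$ if the model used at position $k$ matches $i$. Each epoch tests at most one arm. Passing from $f_0$ to $f_i$ saves at most $k\delta$, and only in epochs that test $i$. Playing $i$ saves exactly $k\delta$. Under $f_i$, the learner therefore never beats arm $i$ in an epoch, and it loses at least $k\delta$ in every epoch that does not test $i$.

**Step 2: A common drift.** A *segment* consists of $H$ epochs, where $2kH\le T$. Number its second-half slots $s=1,\dots,kH$. Let $L=\lfloor\log T\rfloor+1$ and $\sigma=M/(12L)$. Following [10], set
$$\rho(s)=s-2^{\nu(s)},\qquad X_0=M/4,\qquad X_s=X_{\rho(s)}+\xi_s,$$
where the $\xi_s$ are independent $\mathcal N(0,\sigma^2)$ variables.

In *environment $i$*, the degradation cost is $f_i$ in first halves. In second-half slot $s$, it is $f_i$ plus the value of $X_s$ clipped to $[0,M/2]$. Every realization lies in $[0,M]$ and satisfies (1). The drift is the same for all models, so it cancels in the regret.

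Each $X_s-X_0$ is a sum of at most $L$ increments. Hence clipping occurs anywhere in the segment with probability at most
$$2T\exp\Big(-\frac{M^2}{32L\sigma^2}\Big)=2Te^{-4.5L}\le\frac1{16}.\tag{11}$$
Moreover, every index lies in at most $L$ of the intervals $(\rho(s),s]$, because intervals with the same $\nu(s)$ are disjoint.

**Step 3: An information bound.** Fix a deterministic learner on one segment. Let $\chi_s^i$ indicate that its model in second-half slot $s$ matches $i$, with $\chi_0^i=0$. Let $D_i$ be the number of indices $s$ with $\chi_s^i\ne\chi_{s-1}^i$.

*Claim.* Let $n_i\ge0$ be functions of the learner's decisions. Suppose that, for every observation sequence, $\sum_in_i\le H$ and $\sum_iD_i\le D$, where
$$D\le\frac{AM^2}{576L^3\delta^2}.\tag{12}$$
Then $\frac1A\sum_i\mathbb E_i[n_i]\le\frac78H$, where $\mathbb E_i$ refers to environment $i$.

To prove the claim, first omit the clipping, and let the learner truncate any observation outside $[0,M]$ before using it. Let $\mathbb P_i'$ be the law of the untruncated observations with $f_i$, and $\mathbb P_0'$ their law with $f_0$.

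First-half observations are the same function of the decisions under all these laws. Given the past, the observation in second-half slot $s$ is Gaussian with variance $\sigma^2$. Its means under $\mathbb P_0'$ and $\mathbb P_i'$ differ by $\delta|\chi_s^i-\chi_{\rho(s)}^i|$. This is nonzero only if $\chi^i$ changes within $(\rho(s),s]$, which happens for at most $LD_i$ values of $s$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0'\,\|\,\mathbb P_i')\le\frac{\delta^2L}{2\sigma^2}\,\mathbb E_0'[D_i].$$
By Pinsker's inequality, Jensen's inequality and (12),
$$\frac1{AH}\sum_i\mathbb E_i'[n_i]\le\frac1A+\sqrt{\frac{\delta^2LD}{4\sigma^2A}}\le\frac12+\frac14 .$$
The runs with and without clipping coincide unless clipping occurs. By (11), restoring it adds at most $1/16$. This proves the claim.

Now let $n_i$ count the epochs that test $i$. In such an epoch the slots with $\chi_s^i=1$ form an interval, and in other epochs there are none. Hence $D_i\le2n_i$, and we may take $D=2H$. If (12) holds, Step 1 shows that for a uniformly random $i$ the expected regret against arm $i$ on the segment is at least $k\delta H/8$.

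**Step 4: Choice of parameters.** Put $\tau=(T-1)/S$ and $H=\lfloor\tau/(2k)\rfloor$. Starting in slot 2, place $S$ consecutive segments with independent uniform hidden arms and independent drifts. All other slots have zero degradation.

Let $\Pi$ consist of the $A^S$ schedules that play one arm throughout each segment and make no other updates. Then $\Pi\subseteq\Pi_S$.

Write $\Lambda=L^3\tau$. Condition (12) with $D=2H$ holds if
$$kA/\delta^2\ge576\,\Lambda/M^2.\tag{13}$$
We satisfy it as follows, with constants depending only on $d,M,C$.

- For $d\le2$, take $n=k$. Then $\delta=\Theta(k^{-2})$ and $kA/\delta^2=\Theta(k^{d+6})$, so (13) holds for some $k=\Theta(\Lambda^{1/(d+6)})$.
- For $d>2$, take $k=k_0$. Then $\delta=\Theta(1/n)$ and $kA/\delta^2=\Theta(n^{d+2})$, so (13) holds for some $n=\Theta(\Lambda^{1/(d+2)})$.

In both cases $\delta=\Theta(\Lambda^{-(1-\alpha_d)})$.

The number of arms is $O(\Lambda^{(d+1)/(d+6)})$ in the first case and $O(\Lambda^{d/(d+2)})$ in the second. Since $\Lambda\le L^3T$, we have $A\le T$ for large $T$. Also $\tau\ge\frac12\log T\ge L/4$, so $k=O(\tau^{2/3})$. For large $T$ this gives $2k\le\tau$, and hence $H\ge\tau/(4k)$.

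Condition on the learner's random seed and on the earlier segments. Step 3 then applies to each segment, so the expected regret is at least
$$\frac{Sk\delta H}8\ge\frac{(T-1)\delta}{32}=\Omega\Big(T^{\alpha_d}(S/L^3)^{1-\alpha_d}\Big).$$
The hidden arms and drifts are independent of the seed. Some fixed realization of them therefore forces at least this expected regret. □

### D. Proof of Proposition 3

*Proof.* Use the construction of Appendix C with $S=1$ and $n=k$, so that the schedules are the $A$ arms. Fix the learner's seed. Let $Z$ be its number of switches in the segment, and let $n_i$ count the epochs in which it follows arm $i$ without switching.

An epoch with $x\ge1$ switches costs at least $Cx\ge3\kappa x\ge F+\kappa x$, apart from the common drift. The regret in environment $i$ is therefore at least
$$\kappa Z+k\delta(H-n_i).\tag{14}$$

Consider a modified learner that stops switching after $Z_0=\lceil k\delta H/\kappa\rceil$ switches, and let $n_i'$ be its counts. If the two runs differ, then $\kappa Z\ge k\delta H$. So (14) is always at least $k\delta(H-n_i')$.

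The modified learner satisfies $\sum_iD_i\le2Z_0+1=O(\delta T+1)$. Since $\delta=\Theta(k^{-2})$ and $A=\Theta(k^{d+1})$, condition (12) holds for some $k=\Theta((L^3T)^{1/(d+7)})$. For large $T$, we have $A\le T$ and $kH=\Theta(T)$. The claim in Step 3 gives expected regret at least
$$k\delta H/8=\Omega(T/k^2)=\tilde\Omega\big(T^{(d+5)/(d+7)}\big).$$
Fixing a realization of the environment completes the proof. □

### E. Proofs of Theorem 1 and Corollary 6

*Proof of Theorem 1.* Note that $1-\alpha_d=1/(3+\omega)$. Put $\theta=(T/\log N)^{1/(3+\omega)}$. If $\theta<1$, the upper bound follows from $R(T)\le(C+M)T$.

Otherwise, choose $m=2^h$ with $\theta/2<m\le\theta$, so that $m\le T$. Round the schedules by Lemma 2 and run Algorithm 1 with $w=(h+1)m^\omega$. By Theorem 4, the regret against the original family satisfies
$$R(T)\le\frac{C(h+3)T}m+2(C+M)(h+1)\sqrt{m^{1+\omega}\,T\log N}\le4(C+M)(h+2)\frac T\theta .$$
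Since $h\le\log T$ and $T/\theta=T^{\alpha_d}(\log N)^{1-\alpha_d}$, this is the upper bound.

For the lower bound, take $S=\lfloor\log N/\log T\rfloor$. Then $1\le S\le T/\log T$, $T^S\le N$ and $S\ge\log N/(2\log T)$. Apply Theorem 5. □

*Proof of Corollary 6.* The lower bound is Theorem 5. For the upper bound, round every effort up to the grid $\{1/T,\dots,1\}^d$. This adds at most $C$ to the cost of any schedule. A run is then specified by its first slot, period, number of updates and effort, which leaves at most $T^{d+3}$ choices. Apply the upper bound of Theorem 1 with $N=T^{(d+3)S}$. □
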